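# A Short Convergence Proof for Set Prediction in the Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent set prediction rematches predictions to targets before every gradient step, and a rematching can raise the loss. Preechakul et al. proved that, with gradient cloning, each step either contracts the excess loss or leaves it exponentially small. We give a simpler proof of this theorem. We bound the gradient by one number along the whole segment that a rematching crosses. This yields a single factored inequality, from which each alternative follows in a line or two. The hypotheses and the threshold between the alternatives are unchanged, and the constants are at least as good. The same inequality also handles a two-sided latent loss and gradient rejection.

## 1 Introduction

A set predictor must decide which of its outputs answers to which target. **Latent set prediction** (LSP), introduced by Preechakul et al. [1], decides this by matching predicted latent vectors to encodings of the targets. The matching is recomputed at every step, so a target may **switch** from one latent vector to another. Ordinary gradient descent analysis does not account for these jumps.

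The main result of [1], its Theorem 4.1, shows that switches do not prevent convergence for smooth Polyak–Łojasiewicz losses. If the gradient is large compared with the length of the switch, the excess loss contracts. Otherwise, the excess loss is exponentially small.

The difficulty is that two gradients are involved. The theorem tests the gradient *before* the switch, while the algorithm follows the gradient *after* it. The proof in [1] expands the loss at both points and carries both gradients into a case analysis. Removing one of them requires squaring a lower bound whose sign is known in only one case. The computation ends in a cubic polynomial, which must then be analyzed to control the rate.

We use instead one upper bound $K$ for the gradient on the segment between the two points. The cost of the switch, the gain from the gradient step and the current excess loss can all be estimated in terms of $K$. This gives:

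1. A self-contained proof of the theorem and of its linear rate, in which one inequality serves both cases (Section 4).
2. Constants no worse than those of [1], with no further restriction on the step size to control the rate (Section 4.4).
3. A common treatment of the two variants that [1] analyzes separately (Appendix A).

## 2 Related works

**Set prediction.** Training through a minimum-cost assignment is used, for example, in deep set prediction networks [2] and in DETR [3]. LSP, gradient cloning and the theorem proved here are due to [1], and we know of no other proof of that theorem. Two short steps below follow the arguments of [1] and are reproved in full: the decay of the switch distance (their Lemma E.1 and Theorem E.2) and the closing induction (their Theorem E.4). We replace the part in between, namely their Lemma E.3, the case computations and the analysis of the cubic.

**The Polyak–Łojasiewicz condition.** Combining the descent inequality with this condition to obtain a linear rate is Polyak's idea [4]; see Karimi, Nutini and Schmidt [5]. Our argument is theirs when no switch occurs.

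**Perturbed gradient descent.** Friedlander and Schmidt [6] obtain linear rates under geometrically decaying gradient errors, for strongly convex losses and step size $1/L$. Gradient errors under Polyak–Łojasiewicz conditions are studied in [7, 8]. Separating large gradients from those comparable to the error is a familiar device in this literature. One can also control a jump by using that the square root of a smooth nonnegative function is Lipschitz (see, e.g., [9, Lemma C.1]). That estimate suffices for a linear rate, but for ill-conditioned losses it is too coarse to give contraction at the threshold of [1].

## 3 Latent Set Prediction (LSP)

### 3.1 Notations

There are $N$ targets $y_i$. At time $t$ there are $N$ **latent vectors** $s_j^{(t)}$ and $N$ **guiding vectors** $g_i^t$ in a Euclidean space, together with a permutation $\pi^{(t)}$. The initial values are arbitrary. We index the latent vectors by the target they serve:

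$$u_i^t=s^{(t)}_{\pi^{(t)}(i)}\quad\text{(before rematching)},\qquad v_i^t=s^{(t)}_{\pi^{(t+1)}(i)}\quad\text{(after rematching)}.$$

Let $s_i^*$ be a global minimizer of $l_{\text{task}}(\cdot,y_i)$, and put

$$f_i(z)=l_{\text{task}}(z,y_i)-l_{\text{task}}(s_i^*,y_i)\ge0 .$$

Fix a target $i$. Its **excess loss**, its **switch distance** and the total **matching cost** are

$$x_t=f_i(u_i^t),\qquad d_t=\|v_i^t-u_i^t\|,\qquad D_t=\sum_j\|u_j^t-g_j^t\|.$$

### 3.2 Method

A step of LSP with **gradient cloning** first chooses $\pi^{(t+1)}$ to minimize $\sum_j\|s^{(t)}_{\pi(j)}-g_j^t\|$ over all permutations $\pi$. Since $\pi^{(t)}$ is a candidate,

$$\sum_j\|v_j^t-g_j^t\|\le D_t. \tag{1}$$

Both members of each matched pair then receive the same task gradient. The guiding vector is also pulled toward its partner:

$$u_j^{t+1}=v_j^t-\eta\nabla f_j(v_j^t),\qquad g_j^{t+1}=g_j^t-\eta\nabla f_j(v_j^t)+\eta\gamma\,(v_j^t-g_j^t). \tag{2}$$

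Here $\eta$ is the step size and $\gamma>0$ is the latent loss strength. These are the dynamics of [1, Section 4.1].

### 3.3 Assumptions

As in [1], each $f=f_j$ is **$L$-smooth** and satisfies the **Polyak–Łojasiewicz** (PL) condition with constant $\mu>0$:

$$\|\nabla f(z)-\nabla f(z')\|\le L\|z-z'\|,\qquad \|\nabla f(z)\|^2\ge2\mu f(z)\qquad\text{for all }z,z'.$$

We take any step size $0<\eta<\min\{1/\gamma,\,2/L\}$ and write

$$\alpha=1-\eta\gamma,\qquad c=\eta\left(1-\frac{L\eta}{2}\right).$$

Then $0<\alpha<1$. Also $0<2Lc\le1$, because $2Lc=1-(1-L\eta)^2$.

Integrating the gradient along a segment gives the standard descent inequality

$$f(z+h)\le f(z)+\langle\nabla f(z),h\rangle+\frac L2\|h\|^2. \tag{3}$$

In particular, the step $h=-\eta\nabla f(z)$ lowers $f$ by at least $c\|\nabla f(z)\|^2$.

Taking $h=-\nabla f(z)/L$ in (3) and using PL gives $0\le(1-\mu/L)f(z)$. So $\mu\le L$ unless every $f_j$ vanishes identically, in which case there is nothing to prove. We therefore assume $\mu\le L$.

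## 4 Convergence analysis

### 4.1 Decay of the switch distance

**Lemma 4.1.** *For all $t\ge0$, we have $d_t\le2D_0\alpha^t$.*

*Proof.* Subtracting the two updates in (2) gives $u_j^{t+1}-g_j^{t+1}=\alpha(v_j^t-g_j^t)$. Hence $D_{t+1}\le\alpha D_t$ by (1). Using (1) again,

$$d_t\le\|v_i^t-g_i^t\|+\|g_i^t-u_i^t\|\le2D_t\le2D_0\alpha^t.\qquad\square$$

### 4.2 Effect of a switch on the task loss

**Lemma 4.2.** *Let $K=\|\nabla f_i(v_i^t)\|+Ld_t$. Then $K\ge\|\nabla f_i(u_i^t)\|$ and*

$$x_{t+1}\le x_t-K\bigl(cK-(1+2Lc)\,d_t\bigr). \tag{4}$$

*Proof.* By smoothness, $\|\nabla f_i\|\le K$ on the closed segment from $u_i^t$ to $v_i^t$. So the switch raises $f_i$ by at most $Kd_t$, by the mean value theorem. The gradient step then lowers it by at least $c\|\nabla f_i(v_i^t)\|^2=c(K-Ld_t)^2$. Therefore

$$x_{t+1}\le x_t+Kd_t-c(K-Ld_t)^2\le x_t+Kd_t-cK^2+2LcKd_t.\qquad\square$$

### 4.3 Convergence of LSP

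Define

$$C=\left(\frac{18}{\mu c^2}+\frac4c\right)D_0^2,\qquad \delta=1-\frac43\,\mu c\,(1-Lc).$$

Since $0<\mu c\le Lc\le\frac12$, we have $0<\delta<1$. The constant $C$ is positive unless $D_0=0$, in which case any positive number may replace it.

**Theorem 4.3** (Theorem 4.1 of [1]). *Under the assumptions of Section 3.3, for every target $i$ and every $t\ge0$,*

$$x_{t+1}\le\begin{cases}C\alpha^{2t}, & \text{if }\ \|\nabla f_i(u_i^t)\|\le\dfrac{3d_t}{\eta\left(1-\frac{L\eta}2\right)},\\[3mm] \delta\,x_t, & \text{otherwise.}\end{cases}$$

*Proof.* The threshold equals $3d_t/c$.

In the first case, PL gives $x_t\le9d_t^2/(2\mu c^2)$. By (4), $2Lc\le1$ and Lemma 4.1,

$$x_{t+1}\le x_t+2Kd_t-cK^2\le x_t+\frac{d_t^2}{c}\le\left(\frac9{2\mu c^2}+\frac1c\right)d_t^2\le C\alpha^{2t}.$$

In the second case, $K\ge\|\nabla f_i(u_i^t)\|$ gives both $d_t<cK/3$ and, by PL, $K^2\ge2\mu x_t$. By (4),

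$$x_{t+1}\le x_t-\frac23\,c\,(1-Lc)K^2\le\delta x_t.\qquad\square$$

**Corollary 4.4** (Theorem E.4 of [1]). *Let $C_0=\max\{C,\delta x_0\}$ and $\epsilon=\max\{\alpha^2,\delta\}<1$. Then $x_t\le C_0\epsilon^{t-1}$ for all $t\ge1$.*

*Proof.* The theorem gives $x_{t+1}\le\max\{C\alpha^{2t},\delta x_t\}$. For $t=0$ this says $x_1\le C_0$. For $t\ge1$, if $x_t\le C_0\epsilon^{t-1}$, then both terms of the maximum are at most $C_0\epsilon^t$. $\square$

### 4.4 Comparison of constants

The proof is complete, and we check that it gives up nothing. With $B=Lc\le\frac12$, the constants in [1, Appendix E.3] are the same $\alpha$ and

$$C_{\text{old}}=4L\left(\frac12+\frac3B+\frac{9L}{2\mu B^2}\right)D_0^2,\qquad \delta_{\text{old}}=1-\frac{\mu}{9L}\left(2B^3-13B^2+12B\right).$$

Subtracting,

$$C_{\text{old}}-C=\left(2L+\frac8c\right)D_0^2\ge0,\qquad \delta_{\text{old}}-\delta=\frac{\mu}{9L}B^2(1-2B)\ge0 .$$

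Thus Theorem 4.3 and Corollary 4.4 imply the original statements with their explicit constants, throughout the range $0<\eta<\min\{1/\gamma,2/L\}$.

## 5 Limitation

We analyze the same idealized model as [1], in which the latent and guiding vectors follow their gradients exactly. The result does not extend as it stands to vectors produced by networks with shared parameters. The treatment of rejection in Appendix A needs a positive rejection threshold, as does the one in [1].

## 6 Conclusion

The convergence theorem for LSP rests on two facts. Gradient cloning shrinks the matching cost geometrically, and a switch followed by a gradient step obeys inequality (4). Measuring both the switch and the step by the same bound $K$ makes that inequality immediate, and both alternatives of the theorem can be read from it.

# Appendix

## A Variants of the training dynamics

This appendix is not needed for the main theorem. It treats the two variants in [1, Appendices E.4 and E.5].

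### A.1 A common form

For a matched pair, write $q=\nabla f_j(v_j^t)$ and $e=v_j^t-g_j^t$. Keep the matching rule and replace (2) by

$$u_j^{t+1}=v_j^t-\eta q-ae,\qquad g_j^{t+1}=g_j^t-\eta q+be, \tag{5}$$

where the scalars $a,b$ may depend on $j$ and $t$.

**Proposition A.1.** *Let the losses be as in Section 3.3 and let $0<\eta<2/L$. Suppose that $|a|\le A$ and $|1-a-b|\le\omega$ for all $j$ and $t$, where $0<\omega<1$. Then Theorem 4.3 and Corollary 4.4 hold for (5) with the same $\delta$, after replacing $\alpha$ by $\omega$, $C$ by $(1+A)^2C/4$, and $d_t$ by $\Delta_t=(1+A)D_0\omega^t$.*

*Proof.* Since $u_j^{t+1}-g_j^{t+1}=(1-a-b)e$, inequality (1) gives $D_t\le D_0\omega^t$. It also gives $\|e\|\le D_t$.

Rematching only permutes the latent vectors, so $\sum_j(v_j^t-u_j^t)=0$. The length of any one summand is then at most the total length of the others. Hence, by the triangle inequality and (1),

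$$2d_t\le\sum_j\|v_j^t-u_j^t\|\le2D_t .$$

For the pair $j=i$ it follows that $d_t+\|ae\|\le\Delta_t$.

Put $K=\|q\|+L\Delta_t$. As before, $K$ bounds $\|\nabla f_i\|$ on the segment from $u_i^t$ to $v_i^t$, so $f_i(v_i^t)\le x_t+Kd_t$. Applying (3) with $h=-\eta q-ae$ and using $|1-L\eta|\le1$, we get

$$\begin{aligned}
x_{t+1}&\le f_i(v_i^t)-c\|q\|^2-(1-L\eta)\langle q,ae\rangle+\frac L2\|ae\|^2\\
&\le x_t+Kd_t-c\|q\|^2+K\|ae\|\\
&\le x_t+K\Delta_t-c(K-L\Delta_t)^2 .
\end{aligned}$$

Thus both conclusions of Lemma 4.2 hold with $\Delta_t$ in place of $d_t$. The proofs in Section 4.3 now apply, with the definition of $\Delta_t$ in place of Lemma 4.1. $\square$

### A.2 Two-sided latent loss

If the latent vector is also pulled toward its guide, with strength $\beta>0$, the update is (5) with $a=\eta\beta$ and $b=\eta\gamma$. For $\eta(\beta+\gamma)<1$, take $A=1$ and $\omega=1-\eta(\beta+\gamma)$. Proposition A.1 gives the two alternatives with $C$ and $\delta$ unchanged. The threshold is $6D_0\omega^t/c$, which is the one used in [1, Appendix E.4].

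### A.3 Gradient cloning with rejection

Let $\beta\ge0$ and $\lambda=\beta+\gamma$. Let $\kappa>0$ be the rejection threshold, which is called $d$ in [1]. When $\lambda\|e\|>\kappa\|q\|$, the leading member of the pair uses

$$q-\frac{\langle q,e\rangle}{\|e\|^2}\,e$$

in place of $q$. The latent vector leads if $\langle q,e\rangle<0$, and the guiding vector leads if $\langle q,e\rangle>0$.

In terms of (5), rejection adds the number

$$\theta=\frac{\eta\,|\langle q,e\rangle|}{\|e\|^2}\le\frac{\eta\lambda}{\kappa}$$

to $a=\eta\beta$ in the first situation, and to $b=\eta\gamma$ in the second. So at every step $a,b\ge0$ and

$$\eta\lambda\le a+b\le\sigma,\qquad\text{where }\sigma=\eta\lambda\left(1+\frac1\kappa\right).$$

Whenever $\sigma<2$ and $\eta<2/L$, Proposition A.1 applies with $A=\sigma$ and $\omega=\max\{1-\eta\lambda,\ \sigma-1\}$. For every $\kappa>0$, rejection therefore preserves linear convergence at all sufficiently small step sizes.

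In [1, Appendix E.5], the first-order effect of rejection on the task loss is discarded as negative. Once the factor $-\eta$ of the update is included, that term is $+\eta\langle q,e\rangle^2/\|e\|^2$, so it has to be estimated. In the proof above it is covered by $K\|ae\|$.
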